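# A Min-Cut Approach to Causal Factorization over Networks with Delays and Bandwidth Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-horizon linear controller with memory is a block-lower-triangular matrix $\mathbf K$. Aspeel, Nylof, Li and Ozay showed that $\operatorname{rank}\mathbf K$ scalar messages implement it over a direct channel with no delay or bandwidth limit. We replace that channel by an arbitrary known network of noiseless real-valued links between one sensor and one actuator, with relays and time-varying capacities and delays. We prove that $\mathbf K$ can be implemented to arbitrary accuracy if and only if, on every time interval, its rank is at most the min-cut of the network. Continuous nonlinear coding does not enlarge this set of controllers. On a chain of first-in-first-out hops, the same condition gives an exact implementation with $\operatorname{rank}\mathbf K$ messages per hop. On general networks, exact linear implementability is NP-hard to decide, whereas our approximate implementation is computed in polynomial time. Its gains may diverge as the error vanishes, and we determine the worst-case exponent. Finally, the condition transfers to the Youla parameter and characterizes the networks that support a strictly safe linear controller.

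## I. Introduction

Measurements in a networked control system often reach the actuator through several relays. Each link offers a limited number of slots, and data sent along different routes may arrive out of order. A small total number of messages is then not enough, because each message must also find a route between the time it can be computed and the time it is needed. This paper determines which linear controllers such a network can support.

*1) Related works:* Aspeel, Nylof, Li and Ozay [1] split a controller into an encoder at the sensor and a decoder at the actuator, a structure that also appears in [2]. Their main theorem states that every block-lower-triangular $\mathbf K$ has a *causal factorization* with $\operatorname{rank}\mathbf K$ messages. Their channel is direct, instantaneous and always available, and their algorithm dictates the transmission times. Aspeel, Bako and Ozay [3] allow a factorization error over the same channel. Yang, Yu and Ozay [4] apply the theorem of [1] to each pair of agents in a multi-agent system and model a fixed delay by a sparsity constraint. The results of [1], [3], [4] do not cover relays or limits on the number of messages per time step.

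In *network coding*, min-cuts characterize multicast [5], and Park and Sahai [6] relate min-cuts of time-invariant linear networks to decentralized stabilizability. For computing a prescribed linear function of several sources, the min-cut condition does not guarantee a linear solution [7]. Nested demands and side information raise related difficulties [8], [9]. Schwartz and Médard [10] use approximate real linear codes in a design heuristic for networks that may have no exact real solution.

Our proofs draw on classical tools: the rank profile, or generalized Bruhat, decomposition [11], generic linear network codes [5], superposition with successive decoding [12], earliest-deadline-first scheduling [13], and the Borsuk–Ulam argument for nonlinear widths [14]. An algebraic precedent for our main result is that closures of orbits under triangular row and column operations are described by ranks of corner submatrices [15].

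*2) Contributions:* We consider one sensor and one actuator, joined by a known network of noiseless real-valued links, over a finite horizon.

First, we prove that a rank versus min-cut condition is necessary and sufficient for implementing $\mathbf K$ to arbitrary accuracy (Theorem 1). Second, we characterize exact linear implementability on first-in-first-out chains and on networks without relays. We also identify the controllers for which the condition gives exactness on every network (Theorem 2). The main theorem of [1] is the case of one hop with no delay or bandwidth limit. Even without delay, Theorem 2 gives all feasible schedules, where [1] gives one. Third, we transfer the condition to the Youla parameter (Corollary 1).

We also show that the restrictions in Theorem 1 are needed. The exponent in its gain bound is optimal, exact linear implementability is NP-hard to decide, and the condition is insufficient for linear codes with two separate sensors (Propositions 1–3).

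*3) Notation:* Bold lowercase signals are stacked over the times $0,\dots,T$, so each row and column of a controller belongs to one time. For a block-lower-triangular $M$, $M_{[s,t]}$ is the submatrix whose rows and columns belong to the times $s,\dots,t$. Rows and columns are written $M_{i,:}$ and $M_{:,j}$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $|M|_1$ for the sum of the absolute values of the entries. The $j$-th largest singular value is $\sigma_j(M)$, taken to be zero for $j>\operatorname{rank}M$.

## II. Problem statement

The plant is
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad y_t=C_tx_t+v_t,\tag{1}$$
with $u_t\in\mathbb R^{n_u}$, $y_t\in\mathbb R^{n_y}$ and horizon $t=0,\dots,T$. The vector $\omega$ collects $x_0$ and all the noises, and ranges over a nonempty bounded polyhedron $\Omega$. A polyhedron $\mathcal S$ describes the admissible trajectories.

**Constraint 1 (Safety).** For all $\omega\in\Omega$, $(\mathbf x,\mathbf u)\in\mathcal S$.

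A controller that meets this constraint is *safe*. It is *strictly safe* if $\mathcal S$ can be replaced by its interior.

A *network* is a list of $n$ links between nodes, two of which are the sensor and the actuator. A link $\ell$ carries one real number from its sender to its receiver. It departs at an integer time $\alpha_\ell$ and arrives at an integer time $\beta_\ell$, with $0\le\alpha_\ell\le\beta_\ell\le T$. Larger capacities are modeled by parallel links, and nodes have unlimited memory.

Link $\ell'$ *feeds* link $\ell$ if the receiver of $\ell'$ is the sender of $\ell$ and $\beta_{\ell'}\le\alpha_\ell$. We assume this relation has no cycle, which only excludes loops without delay. The set of links received by the actuator up to time $t$ is $\mathcal R_t$.

A *route within $[s,t]$* is a sequence of links, each feeding the next, whose first link leaves the sensor at time $s$ or later and whose last link is in $\mathcal R_t$. Let $\mu(s,t)$ be the largest number of link-disjoint routes within $[s,t]$. By Menger's theorem, it is also the smallest size of a set of links meeting all these routes, so we call it the *min-cut*.

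The following example shows an effect that does not occur on an ideal channel.

**Example 1 (One fast link).** Let $N\ge2$, $T=2N-1$ and $n_u=n_y=1$. The controller is a pure delay: $u_t=0$ for $t<N$, and $u_{N+k}=y_k$ for $k=0,\dots,N-1$.

All links go from the sensor to the actuator. For $k=0,\dots,N-2$, a slow link departs at time $k$ and arrives at time $N+k+1$, one step after $y_k$ is needed. A single fast link departs and arrives at time $N-1$.

No linear code implements this controller exactly (Proposition 1). However, take $0<\eta<1$, send $m_k=y_k$ on the slow links, and send $m_*=\sum_{k<N}\eta^ky_k$ on the fast one. The actuator can then apply
$$u_{N+k}=\eta^{-k}\Big(m_*-\sum_{j<k}\eta^jm_j\Big)=y_k+\sum_{k<j<N}\eta^{j-k}y_j .$$
The error tends to zero with $\eta$. ▲

In general, a *linear code* assigns to the links and the control inputs the values
$$m_\ell=\sum_{\ell'\text{ feeds }\ell}f_{(\ell,\ell')}m_{\ell'}+\sum_{\tau\le\alpha_\ell}e_{(\ell,\tau)}^\top y_\tau,\qquad u_t=\sum_{\ell\in\mathcal R_t}d_{(t,\ell)}m_\ell,\tag{2}$$
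where $e_{(\ell,\tau)}=0$ unless the sensor sends $\ell$. A link is *used* if some coefficient defining $m_\ell$ is nonzero.

**Problem 1.** Given the plant and the network, decide whether some code (2) satisfies Constraint 1, and find the smallest number of links it must use.

**Remark 1.** As in [1], messages are real numbers transmitted without error. The gain $\eta^{1-N}$ in Example 1 would amplify any rounding error. We therefore track the size of the gains, and treat exact implementations separately. ◆

## III. Method

In matrix form, (2) reads $\mathbf m=\mathbf{Fm}+\mathbf{Ey}$ and $\mathbf u=\mathbf{Dm}$, with the following pattern.

**Constraint 2 (Causal code).** The entry $\mathbf F_{\ell,\ell'}$ is zero unless $\ell'$ feeds $\ell$. The row $\mathbf E_{\ell,:}$ is zero unless the sensor sends $\ell$, and it vanishes at times after $\alpha_\ell$. The column $\mathbf D_{:,\ell}$ vanishes at every time $t$ with $\ell\notin\mathcal R_t$.

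Since feeding has no cycle, $\mathbf F$ is nilpotent. The code implements the block-lower-triangular controller $\mathbf D(I-\mathbf F)^{-1}\mathbf E$.

### A. Causal factorization over a network

**Definition 1.** An *$\epsilon$-causal factorization* of $\mathbf K$ over a network is a triple $(\mathbf D,\mathbf F,\mathbf E)$ that satisfies Constraint 2 and
$$\|\mathbf K-\mathbf D(I-\mathbf F)^{-1}\mathbf E\|\le\epsilon .$$
It is *exact* if $\epsilon=0$. Its *band* is the number of used links.

For direct links without delay, $\mathbf F=0$ and we recover the notions of [1] and [3].

For lower bounds we also allow *continuous codes*. In such a code, each $m_\ell$ is a continuous function of the variables on which it may depend in (2), and $u_t$ is an arbitrary function of $(m_\ell)_{\ell\in\mathcal R_t}$. The *error* of the code is $\sup_{\|\mathbf y\|\le1}\|\mathbf u(\mathbf y)-\mathbf{Ky}\|$.

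The main result is the following.

**Theorem 1.** For every network and every block-lower-triangular $\mathbf K$, the following are equivalent.

(i) The *cut condition* holds:
$$\operatorname{rank}\mathbf K_{[s,t]}\le\mu(s,t)\qquad\text{for all }0\le s\le t\le T.\tag{3}$$

(ii) For every $\epsilon>0$, $\mathbf K$ has an $\epsilon$-causal factorization over the network.

(iii) For every $\epsilon>0$, some continuous code has error at most $\epsilon$.

Moreover, every continuous code has error at least
$$\max_{s\le t}\ \sigma_{\mu(s,t)+1}(\mathbf K_{[s,t]}).\tag{4}$$

Suppose that (3) holds and $\mathbf K\ne0$. Let $L\le T+1$ be the number of distinct positive values of $\operatorname{rank}\mathbf K_{[0,t]}$. Then Algorithm 1 returns an $\epsilon$-causal factorization in which $\mathbf F$ does not depend on $\epsilon$, $\|\mathbf E\|=O(1)$ and $\|\mathbf D\|=O(\epsilon^{1-L})$ as $\epsilon\to0$. The constants depend on $\mathbf K$ and the network. For rational data, testing (3) and running Algorithm 1 take polynomial time.

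The construction has three steps. We split $\mathbf K$ into scalar messages, each with a release time and a deadline. We then find one code that lets the actuator recover, at every time, all messages already due, provided that the other messages are zero. Finally, we send later messages at much smaller amplitudes, so that they are nearly zero on the scale of the earlier ones.

The first step is a form of the rank profile decomposition [11].

**Lemma 1.** Let $\mathbf K$ be block-lower-triangular of rank $r$. There are intervals $[s_k,t_k]$ with $t_1\le\dots\le t_r$ and a factorization $\mathbf K=D_0E_0=\sum_{k=1}^rd_ke_k^\top$, in which $e_k$ vanishes after time $s_k$ and $d_k$ vanishes before time $t_k$, such that
$$\operatorname{rank}\mathbf K_{[s,t]}=\#\{k:[s_k,t_k]\subseteq[s,t]\}\qquad\text{for all }s\le t.\tag{5}$$
In addition, $XD_0=I=E_0Y$ for some matrices $X,Y$ such that $X_{k,:}$ vanishes after time $t_k$ and $Y_{:,k}$ vanishes before time $s_k$.

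*Proof.* Start with $R=\mathbf K$. At step $k$, let $i_k$ be the first nonzero row of $R$, and let $c_k$ be the last nonzero position in that row. Let $t_k$ and $s_k$ be their respective times. Set
$$d_k=R_{:,c_k}/R_{i_k,c_k},\qquad e_k^\top=R_{i_k,:},\qquad R\leftarrow R-d_ke_k^\top .$$
The first nonzero entry of $d_k$ is at $i_k$, and the last nonzero entry of $e_k$ is at $c_k$. Since $R$ was block-lower-triangular, $s_k\le t_k$, and the new $R$ is again block-lower-triangular.

Rows $1,\dots,i_k$ and column $c_k$ are now zero, and they stay zero. Hence the $i_k$ increase, the $c_k$ are distinct, and the process ends with $R=0$.

The term $d_ke_k^\top$ contributes to $\mathbf K_{[s,t]}$ only if $s\le s_k$ and $t_k\le t$. For these $k$, the restrictions of the $d_k$ to $[s,t]$ have distinct first nonzero positions, and those of the $e_k$ have distinct last nonzero positions. Both families are therefore independent, which proves (5). Taking $[s,t]=[0,T]$ shows that there are $r$ terms.

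The matrix $(d_j(i_k))_{k,j}$ has a nonzero diagonal, and its $(k,j)$ entry vanishes unless $i_j\le i_k$. Its inverse has the same triangular pattern. Placing column $j$ of the inverse at position $i_j$, with zeros elsewhere, gives $X$. Likewise, the $(k,j)$ entries of $(e_k(c_j))_{k,j}$ and of its inverse vanish unless $c_j\le c_k$. Placing row $k$ of this inverse at position $c_k$ gives $Y$. ∎

We call $[s_k,t_k]$ the *window* of the message $e_k^\top\mathbf y$, with *release time* $s_k$ and *deadline* $t_k$. By (5) and inclusion–exclusion, the multiset of windows depends only on $\mathbf K$. There are $L$ distinct deadlines. Write $r_t=\#\{k:t_k\le t\}$.

The second step follows the algebraic method of [5].

**Lemma 2.** Suppose that (3) holds. There are a matrix $\mathbf F$ as in Constraint 2 and a matrix $G\in\mathbb R^{n\times r}$ with the following properties.

1. $G_{\ell,k}=0$ unless the sensor sends $\ell$ and $\alpha_\ell\ge s_k$.
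2. For every $t$, the submatrix of $H=(I-\mathbf F)^{-1}G$ with rows $\mathcal R_t$ and columns $1,\dots,r_t$ has rank $r_t$.

Such matrices can be found in polynomial time.

*Proof.* Fix $t$. Form a directed graph whose vertices are the messages $1,\dots,r_t$ and the links. It has an arc $k\to\ell$ when $G_{\ell,k}$ may be nonzero, and an arc $\ell'\to\ell$ when $\ell'$ feeds $\ell$.

Suppose that a set $J$ of these messages and a set $\mathcal C$ of links together meet every path from $\{1,\dots,r_t\}$ to $\mathcal R_t$. We claim that $|J|+|\mathcal C|\ge r_t$. This is clear if $|J|=r_t$. Otherwise, let $s$ be the smallest release time among the messages $k\le r_t$ outside $J$. Then $\mathcal C$ meets every route within $[s,t]$, so (3) and (5) give
$$|\mathcal C|\ge\mu(s,t)\ge\#\{k\le r_t:s_k\ge s\}\ge r_t-|J| .$$
By Menger's theorem, there are $r_t$ vertex-disjoint paths from the messages to $\mathcal R_t$. A maximum flow computation finds them.

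Let $\theta$ collect the free entries of $\mathbf F$ and $G$. Let $p_t(\theta)$ be the minor of $H$ whose rows are the last links of these paths and whose columns are $1,\dots,r_t$, with $p_t=1$ if $r_t=0$. Since $H=(I+\mathbf F+\dots+\mathbf F^{n-1})G$, this is a polynomial of degree at most $rn$. Let $\theta_t$ equal one on the arcs of the paths and zero elsewhere. Then $p_t(\theta_t)=\pm1$.

Let $\theta(z)$ be the polynomial curve of degree at most $T$ with $\theta(t)=\theta_t$ for $t=0,\dots,T$. The polynomial $\prod_tp_t(\theta(z))$ is nonzero and has degree at most $T(T+1)rn$. Hence one of the integers $z=0,\dots,T(T+1)rn$ is not a root, and $\theta(z)$ gives the required matrices. All numbers involved have polynomial bit length. ∎

---

**Algorithm 1** Causal factorization over a network

**Require:** a network, a matrix $\mathbf K\ne0$ satisfying (3), and $\epsilon>0$.

1. Compute $D_0$, $E_0$ and the windows by Lemma 1.
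2. Compute $\mathbf F$, $G$ and $H$ by Lemma 2.
3. For each $k$, find a row $W_{k,:}$ supported on $\mathcal R_{t_k}$ such that $W_{k,:}H_{:,k}=1$ and $W_{k,:}H_{:,j}=0$ for all $j\ne k$ with $t_j\le t_k$.
4. Set $U=WH-I$ and $\eta=\min\{1,\ \epsilon/(1+|D_0|_1|U|_1|E_0|_1)\}$.
5. Set $\Lambda=\operatorname{diag}(\eta^{\lambda_1},\dots,\eta^{\lambda_r})$, where $\lambda_k$ is the number of distinct deadlines smaller than $t_k$.
6. **Return** $\mathbf D=D_0\Lambda^{-1}W$, $\mathbf F$ and $\mathbf E=G\Lambda E_0$.

---

*Proof of Theorem 1.* We first show that (i) implies (ii). The case $\mathbf K=0$ is trivial, so we run Algorithm 1. Line 3 has a solution by Lemma 2.

Row $\ell$ of $\mathbf E$ is zero unless the sensor sends $\ell$, and it combines only vectors $e_k^\top$ with $s_k\le\alpha_\ell$. Column $\ell$ of $\mathbf D$ combines only vectors $d_k$ with $\ell\in\mathcal R_{t_k}$. Thus Constraint 2 holds. Moreover,
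$$\mathbf D(I-\mathbf F)^{-1}\mathbf E=D_0\Lambda^{-1}WH\Lambda E_0=\mathbf K+D_0(\Lambda^{-1}U\Lambda)E_0 .$$
By line 3, $U_{k,j}\ne0$ implies $t_j>t_k$, and hence $\lambda_j\ge\lambda_k+1$. The $(k,j)$ entry of $\Lambda^{-1}U\Lambda$ is $\eta^{\lambda_j-\lambda_k}U_{k,j}$. The error is therefore at most $\eta|D_0|_1|U|_1|E_0|_1\le\epsilon$.

Only $\Lambda$ depends on $\epsilon$, and it satisfies $\|\Lambda\|=1$ and $\|\Lambda^{-1}\|=\eta^{1-L}$. This gives the bounds on the gains. Apart from Lemma 2, the algorithm and the test of (3) require only Gaussian elimination, matrix products, powers with exponent at most $T$, and maximum flows. They run in polynomial time.

Since linear codes are continuous, (ii) implies (iii). It remains to prove the bound (4), which shows that (iii) implies (i).

Fix $s\le t$ and write $\mu=\mu(s,t)$. Let $\mathcal C$ be a set of $\mu$ links meeting every route within $[s,t]$. Call a link *exposed* if it ends a feeding sequence that avoids $\mathcal C$ and whose first link leaves the sensor at time $s$ or later. No link of $\mathcal R_t$ is exposed.

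Consider measurements that vanish before time $s$. An unexposed link outside $\mathcal C$ is fed only by unexposed links, and has no direct access to any $y_\tau$ with $\tau\ge s$. By induction along the feeding order, every unexposed link carries a function of $\mathbf m_{\mathcal C}=(m_\ell)_{\ell\in\mathcal C}$. Hence $u_s,\dots,u_t$ are functions of $\mathbf m_{\mathcal C}$.

Assume that $\sigma=\sigma_{\mu+1}(\mathbf K_{[s,t]})>0$. Let $V$ be the span of the first $\mu+1$ right singular vectors of $\mathbf K_{[s,t]}$, extended by zero outside $[s,t]$. The map $\mathbf y\mapsto\mathbf m_{\mathcal C}$ from the unit sphere of $V$ to $\mathbb R^\mu$ is continuous. By the Borsuk–Ulam theorem, it takes the same value at some pair $\pm\mathbf y$.

These two measurement sequences produce the same $u_s,\dots,u_t$. Their target inputs $\pm\mathbf{Ky}$ differ by at least $2\sigma$ on $[s,t]$. One of the two errors is therefore at least $\sigma$. ∎

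We next ask when the factorization can be exact. A network is *direct* if all links go from the sensor to the actuator. It is a *first-in-first-out (FIFO) chain with $h$ hops* if its nodes can be numbered $0$ (the sensor) to $h$ (the actuator) so that every link goes from some node $i$ to node $i+1$, and $\alpha_\ell<\alpha_{\ell'}$ implies $\beta_\ell\le\beta_{\ell'}$ within each hop. Capacities and delays may vary with time. Two windows *cross* if they can be labeled so that $s_k<s_j\le t_k<t_j$.

**Theorem 2.** Let $\mathbf K$ be block-lower-triangular of rank $r$.

(a) Over a FIFO chain with $h$ hops, $\mathbf K$ has an exact factorization if and only if (3) holds. The smallest band is then $hr$.

(b) Over a direct network, $\mathbf K$ has an exact factorization if and only if there are distinct links $\ell_1,\dots,\ell_r$ with $[\alpha_{\ell_k},\beta_{\ell_k}]\subseteq[s_k,t_k]$ for all $k$. The smallest band is then $r$.

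(c) The matrix $\mathbf K$ has an exact factorization over every network satisfying (3) if and only if no two of its windows cross.

*Proof.* By Theorem 1, the used links of an exact factorization form a network that satisfies (3). Taking $[s,t]=[0,T]$ shows that they contain $r$ disjoint routes. This gives necessity in (a), and the lower bounds on the band in (a) and (b).

(a) Assume (3). Sort the links of each hop so that departure and arrival times are both nondecreasing. In this order, let each link forward a message with the earliest deadline among those waiting at its sender when it departs, if there is one.

Let $s_k^i$ be the time at which message $k$ reaches node $i$. Thus $s_k^0=s_k$, and we set $s_k^i=T+1$ if it never arrives. For $i<h$, define $\mu_i(s,t)$ like $\mu(s,t)$, with node $i$ in place of the sensor. Set $\mu_h(s,t)=\infty$ for $s\le t$, and $\mu_i(s,t)=0$ for $s>t$ and every $i$. We prove by induction on $i$ that
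$$\#\{k:s_k^i\ge s,\ t_k\le t\}\le\mu_i(s,t)\qquad(0\le s\le T+1,\ \ 0\le t\le T).\tag{6}$$
For $i=0$, this follows from (3) and (5).

Assume (6) for some $i<h$. Fix $\tau\le T+1$ and $t\le T$, and call message $k$ *urgent* if $t_k\le t$. The links out of node $i$ that arrive before time $\tau$ form an initial segment $\ell_1,\dots,\ell_p$ of the sorted list. Let $\ell_q$ be the last of them that carries no urgent message, and set $s=\alpha_{\ell_q}+1$. If there is no such link, set $q=s=0$.

Every urgent message with $s_k^i<s$ left on a link preceding $\ell_q$, since otherwise $\ell_q$ would carry an urgent message. No message with $s_k^i\ge s$ can use $\ell_1,\dots,\ell_q$. Each of $\ell_{q+1},\dots,\ell_p$ carries an urgent message, which must therefore have $s_k^i\ge s$. Consequently,
$$\#\{k\text{ urgent}:s_k^{i+1}\ge\tau\}=\#\{k\text{ urgent}:s_k^i\ge s\}-(p-q)\le\mu_i(s,t)-(p-q).$$
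Take $\mu_i(s,t)$ disjoint routes from node $i$ within $[s,t]$. At most $p-q$ of them reach node $i+1$ before time $\tau$. The others number at most $\mu_{i+1}(\tau,t)$. This proves (6) for $i+1$.

Applying (6) with $i=h$, $t=t_k$ and $s=t_k+1$ shows that each message reaches the actuator by its deadline. The actuator applies $\sum_kd_k(e_k^\top\mathbf y)=\mathbf{Ky}$, and exactly $hr$ links are used.

(b) If the links exist, send message $k$ on $\ell_k$. Conversely, a direct network forces $\mathbf F=0$, so suppose that $\mathbf K=\mathbf{DE}$. With $X,Y$ from Lemma 1,
$$I=X\mathbf KY=\sum_\ell p_\ell q_\ell^\top,\qquad p_\ell=X\mathbf D_{:,\ell},\qquad q_\ell^\top=\mathbf E_{\ell,:}Y .$$
Here $p_\ell(k)\ne0$ implies $\beta_\ell\le t_k$, and $q_\ell(j)\ne0$ implies $s_j\le\alpha_\ell$.

Fix a set $J$ of messages, and let $\Gamma$ be the set of links that fit inside the window of some message in $J$. Suppose that $\ell\notin\Gamma$ and $p_\ell(k)q_\ell(j)\ne0$ with $k,j\in J$. Since $\beta_\ell\le t_k$ and $\ell$ does not fit inside $[s_k,t_k]$, we have $s_j\le\alpha_\ell<s_k$.

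The total contribution of the links outside $\Gamma$ to the $J\times J$ submatrix is thus strictly triangular when $J$ is sorted by release time. The contribution of $\Gamma$ is the identity minus this matrix, so it has rank $|J|$. Hence $|\Gamma|\ge|J|$, and Hall's marriage theorem supplies the links.

(c) Suppose that (3) holds and no windows cross. We may assume $\mathbf K\ne0$ and use the matrices of Algorithm 1. An entry $H_{\ell,j}$ can be nonzero only if $\beta_\ell\ge s_j$. Hence $U_{k,j}\ne0$ implies $s_j\le t_k<t_j$, and then $s_j\le s_k$ because the windows do not cross.

The matrix $U$ is nilpotent, so the $(k,j)$ entry of $(I+U)^{-1}=\sum_{i\ge0}(-U)^i$ also vanishes unless $s_j\le s_k$. Row $k$ of $(I+U)^{-1}E_0$ therefore vanishes after time $s_k$. The triple
$$\mathbf D=D_0W,\qquad\mathbf F,\qquad\mathbf E=G(I+U)^{-1}E_0$$
satisfies Constraint 2 and implements $D_0WH(I+U)^{-1}E_0=\mathbf K$.

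Conversely, suppose that $s_k<s_j\le t_k<t_j$. Build a direct network with two links spanning $[s_j,t_k]$ and $[s_k,t_j]$, and one link spanning each window other than those of $k$ and $j$. An interval containing one of the two crossing windows contains the first link, and an interval containing both windows contains both links. Thus (3) holds.

There are $r$ links, and their total length equals that of the windows. An assignment as in (b) would therefore make every link equal to its window. This is impossible, because $[s_k,t_j]$ occurs once more among the links than among the windows. ∎

**Remark 2 (Relation to the ideal channel).** Take one hop without delay and with $r$ links at every time. Then (3) holds, and Theorem 2(a) gives [1, Theorem 1]. More generally, a prescribed list of transmission times is feasible if and only if every interval $[s,t]$ contains at least $\operatorname{rank}\mathbf K_{[s,t]}$ of them. With a constant delay $\delta$ and $b$ messages per step, exact implementation is possible if and only if
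$$\operatorname{rank}\mathbf K_{[s,t]}\le b\max\{0,\,t-s-\delta+1\}\qquad\text{for all }s\le t,$$
and then $\operatorname{rank}\mathbf K$ messages still suffice.

The algorithm of [1] transmits at the deadlines $t_k$. For scalar measurements and the controller whose only nonzero input is $u_T=(y_0,\dots,y_T)$, it sends $T+1$ messages at once, although $b=1$ is enough. ◆

### B. Synthesis with the Youla parameter

Write (1) as $\mathbf x=P_{x\omega}\omega+P_{xu}\mathbf u$ and $\mathbf y=P_{y\omega}\omega+P\mathbf u$, where $P$ is strictly block-lower-triangular. The Youla parametrization [16] is the bijection
$$\mathbf Q=(I-\mathbf KP)^{-1}\mathbf K,\qquad\mathbf K=(I+\mathbf QP)^{-1}\mathbf Q\tag{7}$$
on block-lower-triangular matrices. It is continuous in both directions.

In closed loop, $\mathbf u=\mathbf QP_{y\omega}\omega$, so the trajectory is affine in $\mathbf Q$. We call $\mathbf Q$ (strictly) safe when the corresponding $\mathbf K$ is. Safety need only be checked at the vertices of $\Omega$. Hence the safe $\mathbf Q$ form a polyhedron, and the strictly safe $\mathbf Q$ form an open convex set in the space of block-lower-triangular matrices.

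It is shown in [1, Theorem 2] that $\mathbf Q$ and $\mathbf K$ have the same rank. That argument applies to every interval, which gives the following reformulation of Problem 1 and of its strict version.

**Corollary 1.**

(a) Over any network, some linear code using at most $b$ links is strictly safe if and only if there are a strictly safe $\mathbf Q$ and a subnetwork of at most $b$ links, with min-cuts $\mu'$, such that $\operatorname{rank}\mathbf Q_{[s,t]}\le\mu'(s,t)$ for all $s\le t$.

(b) Over a FIFO chain with $h$ hops, the optimal value of Problem 1 is
$$h\cdot\min\{\operatorname{rank}\mathbf Q:\ \mathbf Q\text{ safe},\ \operatorname{rank}\mathbf Q_{[s,t]}\le\mu(s,t)\text{ for all }s\le t\},$$
where an infeasible problem has value $\infty$.

*Proof.* Restriction to $[s,t]$ respects products of block-lower-triangular matrices. The matrix $(I-\mathbf KP)^{-1}$ is block-lower-triangular with identity diagonal blocks. By (7), $\operatorname{rank}\mathbf Q_{[s,t]}=\operatorname{rank}\mathbf K_{[s,t]}$ for all $s\le t$. Part (b) now follows from Theorem 2(a), and necessity in (a) follows from Theorem 1 applied to the used links.

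For sufficiency in (a), let $\mathbf K$ correspond to $\mathbf Q$. All block-lower-triangular matrices within some distance $\epsilon>0$ of $\mathbf K$ are strictly safe. By Theorem 1, the subnetwork implements one of them. ∎

Although the code in (a) only approximates the designed controller, it satisfies the safety constraint exactly. As in [1], the remaining optimization over $\mathbf Q$ is nonconvex, and we do not claim an efficient algorithm for it.

### C. Numerical considerations

Algorithm 1 may return large gains, and its result is generally inexact. We first show that no linear code has a better gain exponent in the worst case.

**Proposition 1.** The controller and network of Example 1 satisfy (3) with $L=N$. For $0\le\epsilon<1$, every $\epsilon$-causal factorization satisfies
$$\epsilon^{L-1}\|\mathbf D\|\,\|\mathbf E\|\ge(1-\epsilon)^L .$$
In particular, there is no exact factorization.

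*Proof.* The windows are $[k,N+k]$ for $k=0,\dots,N-1$, so $L=N$. If $[s,t]$ contains a window, then it contains exactly $t-N-s+1$ windows. It also contains the fast link and $t-N-s$ slow links. This proves (3).

Let $f_j$ be the coefficient of $y_j$ in the fast message, and let $a_k$ be the coefficient of the fast message in $u_{N+k}$. The slow links received by time $N+k$ depend only on $y_0,\dots,y_{k-1}$. For $j\ge k$, the coefficient of $y_j$ in $u_{N+k}$ is therefore $a_kf_j$. It follows that $|a_kf_k|\ge1-\epsilon$ and $|a_kf_{k+1}|\le\epsilon$. Hence
$$(1-\epsilon)^N\le\prod_{k=0}^{N-1}|a_kf_k|=|a_{N-1}f_0|\prod_{k=0}^{N-2}|a_kf_{k+1}|\le\|\mathbf D\|\,\|\mathbf E\|\,\epsilon^{N-1}.\qquad∎$$

No slow link fits inside a window. By Theorem 2(b), an exact linear implementation needs $N$ copies of the fast link, whereas one copy gives arbitrary accuracy.

Next, unless P = NP, no polynomial-time test characterizes exact factorizations over general networks.

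**Proposition 2.** Deciding whether $\mathbf K$ has an exact factorization over a given network is NP-hard, even if $n_u=n_y=1$ and $\mathbf K$ is a pure delay.

*Proof.* A real matrix $M$ *fits* a graph if its diagonal entries are nonzero and $M_{i,j}=0$ for all distinct nonadjacent vertices $i,j$. Peeters [17] proved that it is NP-hard to decide whether a matrix of rank at most three fits a given graph (see also [18, Section 1]). We reduce from this problem, adapting the bottleneck with side information used in index coding [19].

Let the vertices be $0,\dots,g-1$. Set $N=2g$, write $\bar k=k\bmod g$, and take the horizon and the controller of Example 1. Call a pair $(k,j)$ *blocked* if $k<g\le j$ and the vertices $k$ and $j-g$ are distinct and nonadjacent.

The relays are $a_k,b_k$ for $0\le k<N$, $c_i,c_i'$ for $0\le i<g$, and two nodes $o,o'$. All links have zero delay. One link goes from the sensor to $a_k$ at time $k$, and one goes from $b_k$ to the actuator at time $N+k$. The remaining links operate at time $N-1$:

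- one link for each of $a_k\to c_{\bar k}$, $\ c_i\to o$, $\ o'\to c_i'$ and $c'_{\bar k}\to b_k$;
- three links $o\to o'$;
- a bypass $a_j\to b_k$ for every unblocked pair $(k,j)$ with $k\ne j$.

Let $\Theta$ be the $N\times N$ matrix that maps the values received by the nodes $a_j$ to the values sent by the nodes $b_k$. Linear codes realize exactly the matrices
$$\Theta_{k,j}=p_kM_{\bar k,\bar j}\,q_j+Z_{k,j}.$$
Here $p$ and $q$ are arbitrary, $\operatorname{rank}M\le3$, and $Z$ is arbitrary except that it vanishes on the diagonal and on blocked pairs.

The sensor and the actuator apply arbitrary lower triangular matrices $E'$ and $D'$, and exactness means $D'\Theta E'=I$. An exact factorization thus exists if and only if $\Theta$ can be made lower triangular and invertible.

If it can, then $p_kM_{\bar k,\bar k}q_k\ne0$ for all $k$. Blocked pairs lie above the diagonal, so $p_kM_{k,j-g}q_j=0$ for each of them. Hence $M$ fits the graph.

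Conversely, suppose that a matrix $M$ of rank at most three fits the graph. Take all $p_k=q_k=1$ and use the bypasses to cancel the unblocked off-diagonal entries. Then $\Theta$ is diagonal and invertible. ∎

### D. Multiple sensors and actuators

If each sensor–actuator pair has its own channel, as in [4], Theorems 1 and 2 apply separately to each block of the controller. If sensors share links, one would impose the cut condition for every set of sensors. This is known to be insufficient for exact linear computation [7]. With deadlines, it also fails for approximation, already with two sensors.

**Proposition 3.** There are a network with two sensors and one actuator, and a controller satisfying the cut condition for every set of sensors, such that the controller is not a limit of controllers implemented by linear codes.

*Proof.* Let $T=1$. At time $0$ the two sensors measure $(a,a')$ and $(b,b')$. The controller is $u_0=(a'+b',0)$, $u_1=(a,b)$. All links depart at time $0$. Each sensor has one link without delay to the actuator and one to a common relay. One link goes from the relay to the actuator and arrives at time $1$.

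For either sensor alone, the ranks on $[0,0]$ and $[0,1]$ are $1$ and $2$, as are the min-cuts. For both sensors together, the ranks are $1$ and $3$ and the min-cuts are $2$ and $3$. Measurements at time $1$ are not used. All cut conditions therefore hold.

Suppose that linear codes implement controllers $\mathbf K_\nu\to\mathbf K$. For large $\nu$, $\operatorname{rank}\mathbf K_\nu=3$. The three linear forms received by the actuator are then a basis of the row space of $\mathbf K_\nu$. Since the rank is constant, these row spaces converge to $\operatorname{span}\{a,b,a'+b'\}$.

Normalize the two forms received at time $0$ to unit length and pass to a convergent subsequence. One limit involves only $(a,a')$, the other involves only $(b,b')$, and both lie in the limiting row space. They must be $\pm a$ and $\pm b$. The first row of $\mathbf K_\nu$ lies in the span of these two orthonormal forms, so in the limit $a'+b'\in\operatorname{span}\{a,b\}$. This is a contradiction. ∎

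## IV. Numerical demonstration

We illustrate Corollary 1(a) on an instance that can be checked by hand. Let $T=4$ and consider a disturbance that is measured two steps before it must be cancelled:
$$x^1_{t+1}=w_t,\quad x^2_{t+1}=x^1_t,\quad x^3_{t+1}=x^2_t,\quad x^4_{t+1}=x^3_t-u_t,\quad y_t=x^1_t .$$
Assume $|x_0^1|\le1$ and $|w_t|\le1$, with the other initial coordinates equal to zero. Safety requires $|x^4_t|\le0.1$ for all $t\le4$. The network has a slow link from time $0$ to time $3$ and a link without delay at time $1$.

Since $x^4_3=y_0-u_2$ and $x^4_4=y_1-u_3$, the controller with $u_2=y_0$, $u_3=y_1$ and all other inputs zero is strictly safe. The factorization of [1] transmits at times $2$ and $3$, when no link departs. In fact, Theorem 2(b) shows that this controller has no exact factorization over the network.

The cut condition nevertheless holds. The code of Example 1 with $\eta=0.05$ is
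$$m_0=y_0,\qquad m_*=y_0+0.05\,y_1,\qquad u_2=m_*,\qquad u_3=20\,(m_*-m_0).$$
It gives $|x^4_3|\le0.05$ and $x^4_4=0$, so it is strictly safe.

Two messages are optimal. For every safe linear controller, the map from $(y_0,y_1)$ to $(u_2,u_3)$ is entrywise within $0.1$ of the identity, and so has rank two.

## V. Conclusion

For one sensor and one actuator joined by a known network of noiseless real-valued links, the ranks of a controller on all time intervals determine whether it can be implemented to arbitrary accuracy. On FIFO chains they also determine exact implementability, and whenever the controller is implementable, the count of $\operatorname{rank}\mathbf K$ messages from [1] is attained on every hop. On general networks, exact linear implementability is NP-hard to decide, and approximation can require gains of order $\epsilon^{1-L}$. A characterization under link noise or a prescribed bound on the gains remains open.
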